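# Learning a Renewal Demand Rate from Stock-Out Timing: When Is More Stock More Informative?

Claude

*Autonomous unpublished manuscript*

A newsvendor who records only sales, or who records the time of every sale, loses no information by stocking more. We ask whether this remains true when she records sales and the time of stock-out. Demand is a renewal process with unknown rate, and its interarrival distribution is known up to scale and has a density and finite moments. We show that adding one unit to a positive stock is more informative, in Blackwell's sense, if and only if the Laplace transform of the normalized interarrival time satisfies $1-\varphi(s)=s\varphi(s)^\nu$ for some $\nu\ge1$. The solutions are exponential distributions mixed by a Fuss–Catalan law. There is exactly one for each coefficient of variation of at least one, and Poisson demand is the boundary case. Under these distributions the optimal order is never below the myopic order. If instead the coefficient of variation is below one, then for every newsvendor ratio and every horizon of at least two periods, some priors make the optimal order an arbitrarily small fraction of the myopic order. With two periods, those priors also make stock-out timing strictly more profitable than uncensored demand totals. Finally, when only stock-out status is checked during the period, a two-period newsvendor can under-order even with Poisson demand.

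*Subject classifications:* Bayesian inventory; censored observations; comparison of experiments; renewal processes.

## 1. Introduction and Literature Review

A standard recommendation for a retailer who sells a perishable product and is unsure of its demand is to stock more than would maximize current profit. The reasoning is that extra inventory postpones the stock-out and so exposes more of the demand.

The following hypothetical case shows what this reasoning leaves out. Customers arrive at nearly regular intervals, either about every half day or about every 0.8 days. The store records daily sales and, if the shelf empties, the time at which it does. With one unit on the shelf, that time reveals the arrival rate on the first day. With two units, the day usually ends with one sale and no stock-out, which is consistent with both rates. The second unit has removed the event that produced the useful measurement. We show in §5 that this store should order less than the myopic quantity in order to learn.

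Jain, Rudi, and Wang (2015), hereafter JRW, introduced the stock-out timing observation. They prove that a larger stock is more informative when the times of all sales are recorded, and also when no times are recorded. In both cases, the record under a smaller stock can be read off the record under a larger one. Stock-out timing lies between these cases but lacks this property, because the time of the $(y+1)$th sale does not reveal the time of the $y$th. With Poisson demand the missing time carries no further information about the rate. For other demand processes, it is natural to ask whether more stock still means more information.

For renewal demand with an unknown rate, we answer this question completely for increments of one unit. One might expect Poisson demand to be the only process with the property. In fact there is a one-parameter family of such processes, built from distributions that arise in random matrix theory.

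### 1.1. Relevant Literature

Ding et al. (2002), Lu et al. (2008), and Bensoussan et al. (2009) establish over-ordering for the Bayesian newsvendor with censored sales. JRW derive it from the comparison of experiments and extend it to observations of all sale times and to inventory counts at checkpoints. They make no such claim for stock-out timing under general renewal demand, or for checks of stock-out status. Chen et al. (2017) study how the visibility of sale times affects the allocation of test inventory across stores.

Chen and Plambeck (2008) identify two reasons to stock less: inventory that carries over, and learning about substitution. Neither is present here. Besbes et al. (2022) study how much is lost by ordering myopically, and Kumar and Mouchtaki (2026) quantify the worst-case value of censored samples. These two papers concern sales quantities rather than times.

Our notion of informativeness is that of Blackwell (1953); Goel (1988) applies it to censoring. For uncensored location and scale families, sufficiency is classically tied to the addition of independent noise (see Torgersen 1991). That idea suggests the distributional identity (3) below, which for $y=1$ is a fixed-point equation of the kind studied by Durrett and Liggett (1983). Peyrière (2022) solves some such equations through a differential equation for the Laplace transform, a device we also use. The Fuss–Catalan distributions are treated by Młotkowski (2010) and Młotkowski et al. (2013). We know of no earlier connection between them and the comparison of experiments.

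### 1.2. Contribution and Outline

We make two contributions. First, we identify all renewal processes in our class for which one more unit is more informative under stock-out timing. As a by-product, we settle within this class a question raised in §3 of JRW: with at least two units in stock, stock-out timing is as informative as all sale times only under Poisson demand. Second, we show that the over-ordering recommendation itself fails for broad classes of demand processes and observation schemes.

Section 2 presents the model and the characterization. Section 3 studies ordering decisions, and §4 treats checkpoints. Section 5 gives numerical examples, and §6 concludes. All proofs are in the appendix.

## 2. Main Model with Observations of Stock-Out Timing

A newsvendor sells a perishable product for $N$ periods of unit length. Unit revenue $r$ and unit cost $c$ satisfy $r>c>0$. Unmet demand is lost, and leftover stock is worthless.

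Let $X,X_1,X_2,\dots$ be independent positive random variables with a common known density, mean one, variance $\sigma^2$, and finite moments of all orders. Thus $\sigma$ is the coefficient of variation. Let $S_n=X_1+\dots+X_n$ have distribution function $F_n$ and density $f_n$, and let $\varphi(s)=\mathbb E e^{-sX}$.

Given the unknown rate $\lambda\in(0,\infty)$, the $n$th customer of a period arrives at time $t^n=S_n/\lambda$ and requests one unit. Demand is $D=\max\{n:t^n\le1\}$, with $t^0=0$. The process restarts independently in each period. This is the renewal model of JRW with the rate as the unknown parameter. Demand is Poisson when $X$ is exponential.

With stock $y\ge1$, the newsvendor observes
$$
O^{\rm ST}(y)=\begin{cases}\text{no stock-out, and the sales } D,& \text{if } D<y,\\ \text{a stock-out, and its time } t^y,&\text{if } D\ge y.\end{cases}
$$
No time is recorded in a period without a stock-out. This agrees with JRW's description in their §3 and with the likelihood in the proof of their Corollary 2.

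Denote this experiment by $\mathcal E(y)$. The experiment $\mathcal E(0)$ reveals nothing, and $\mathcal E(\infty)$ reveals the uncensored total $D$. The experiment $\mathcal E^{\rm T}(y)$ reveals the times of all sales. We write $\mathcal E\succeq\mathcal F$, and call $\mathcal E$ *sufficient* for $\mathcal F$, if a Markov kernel that does not depend on $\lambda$ maps the outcome distribution of $\mathcal E$ to that of $\mathcal F$ for every $\lambda>0$.

All priors $\pi$ on $\lambda$ have finite mean. With $W(y\mid\pi)=r\,\mathbb E\min\{D,y\}-cy$, the optimal expected profits satisfy
$$
V_n^{\rm ST}(\pi)=\max_{y\in\{0,1,\dots\}}\big\{W(y\mid\pi)+\mathbb E\,V^{\rm ST}_{n+1}(\pi\oplus O^{\rm ST}(y))\big\},\qquad V^{\rm ST}_{N+1}=0, \tag{1}
$$
where $\oplus$ denotes Bayesian updating. Let $y^{\rm M}$ be the smallest maximizer of $W$. The newsvendor *under-orders* if some optimal order is below $y^{\rm M}$.

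We now introduce the distributions that answer our question. For each real $\nu\ge1$, the Fuss–Catalan numbers $\frac1{\nu n+1}\binom{\nu n+1}{n}$ are the moments of a bounded nonnegative random variable $Y_\nu$. Their generating function satisfies $\mathcal B(x)=1+x\mathcal B(x)^\nu$ near zero (Młotkowski et al. 2013, Theorem 2.4 and Equation (6)).

We call demand *Fuss–Catalan* if $X$ is distributed as $Y_\nu$ times an independent unit exponential variable. In that case $\varphi(s)=\mathbb E(1+sY_\nu)^{-1}=\mathcal B(-s)$ for small $s$. By analytic continuation,
$$
1-\varphi(s)=s\,\varphi(s)^\nu\qquad\text{for all }s>0. \tag{2}
$$
Equation (2) determines $\varphi$ uniquely. It forces $\varphi(\infty)=0$, so $Y_\nu>0$ almost surely and $X$ has a positive density. All moments of $X$ are finite, $\mathbb EX=1$, and $\sigma^2=2\nu-1$. The case $\nu=1$ is Poisson demand.

**PROPOSITION 1.** *The following statements are equivalent:*

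(a) $\mathcal E(y+1)\succeq\mathcal E(y)$ *for some* $y\ge1$;

(b) $\mathcal E(y')\succeq\mathcal E(y)$ *for all* $0\le y<y'\le\infty$;

(c) *demand is Fuss–Catalan for some* $\nu\ge1$.

A comparison at a single stock level therefore determines the whole interarrival distribution from its variance.

The proof that (a) implies (c) has two steps. A moment argument shows that a kernel that converts the $(y+1)$th arrival time into the $y$th can never move it later. Stock-outs just before closing time can then be produced from only two sources: stock-outs just before closing time, and periods that end with one unit left. This restriction yields a differential equation for $\varphi$, whose solutions are given by (2).

The converse rests on the identity
$$
S_y\overset{d}{=}R\,S_{y+1}, \tag{3}
$$
where $R$ is independent of $S_{y+1}$, equals one with probability $\frac{y}{y+1}(1-\frac1\nu)$, and is otherwise ${\rm Beta}(y/\nu,1)$. To imitate a store with one unit fewer, multiply an observed stock-out time by $R$. If exactly one unit was left over, report a ${\rm Beta}(y/\nu,1)$ stock-out time. Otherwise, report the observed sales.

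**COROLLARY 1.** (a) *Under Fuss–Catalan demand, the newsvendor never under-orders, whatever the prior, the costs, and the horizon.*

(b) *For any finite $y\ge2$, $\mathcal E(y)\succeq\mathcal E^{\rm T}(y)$ if and only if demand is Poisson.*

For $\nu>1$, stock-out timing thus discards information at every stock level above one, and yet more stock is always more informative.

When one extra unit is not enough, several might be, or uncensored demand might be. The next result addresses these possibilities.

**PROPOSITION 2.** *Let $1\le y<y'\le\infty$.*

(a) *If $\mathcal E(y')\succeq\mathcal E(y)$, then $\sigma^2\ge1$, with equality only for Poisson demand.*

(b) *If $X$ is gamma distributed, then $\mathcal E(y')\succeq\mathcal E(y)$ if and only if $\sigma^2$ is an integer that divides $y'-y$. Here every positive integer is understood to divide $\infty$.*

By part (a), if arrivals are less variable than Poisson arrivals, then no amount of additional stock can reproduce the observation made at a given positive stock level. Part (b) shows that the comparison can depend on divisibility. With gamma interarrival times of shape $1/2$, a stock of 12 is sufficient for a stock of 10, but stocks of 11 and 13 are not.

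## 3. Ordering Decisions

A failure of sufficiency does not by itself show that the newsvendor's particular decision is affected. To study that decision, define
$$
b(s)=\frac{-s\varphi'(s)}{\varphi(s)(1-\varphi(s))}=\frac{d}{d\log s}\log\frac{1-\varphi(s)}{\varphi(s)} .
$$
Poisson demand has $b\equiv1$. In general, a Taylor expansion gives
$$
b(s)=1+\tfrac12(1-\sigma^2)s+O(s^2)\qquad\text{as }s\downarrow0. \tag{4}
$$
Let $V_1^{\rm U}$ be the optimal expected profit when the uncensored total $D$, but no time, is observed in every period regardless of the order.

**PROPOSITION 3.** *Suppose that $b(s_1)<b(s_0)$ for some $0<s_1<s_0$. This holds whenever $\sigma^2<1$, and also whenever $\mathbb P(X\le x)=o(x)$ as $x\downarrow0$. Then for every $r>c>0$, $N\ge2$, and integer $K\ge1$, there is a three-point prior under which:*

(a) *every optimal first-period order is less than $y^{\rm M}/K$;*

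(b) *if $N=2$, then $V_1^{\rm ST}>V_1^{\rm U}$.*

The proposition covers Erlang interarrival times with two or more phases. It also covers lognormal and inverse Gaussian interarrival times of any variance. Part (b) shows that uncensored demand totals, the usual ideal in Bayesian inventory models, need not bound the profit attainable with stock-out timing. This is consistent with JRW, whose full-observation benchmark includes all arrival times.

The proof compares two outcomes: selling the $y$th unit just before closing, and selling exactly $y$ units from a larger stock. Under Poisson demand they lead to essentially the same posterior. Under the hypothesis of Proposition 3, the first can be stronger evidence of low demand than the second. We choose the prior so that only the stronger evidence materially changes the next order.

For gamma interarrival times and two periods, the threshold $\sigma^2=1$ is exact.

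**PROPOSITION 4.** *Let $X$ be gamma distributed, let $N=2$, and fix $r>c>0$. The newsvendor under-orders for some prior if and only if $\sigma^2<1$.*

## 4. Observations of Stock-Out Status at Checkpoints

JRW also consider checkpoints $0<p^1<\dots<p^M=1$. If inventory is counted at each checkpoint, their Proposition 3(d) shows that the newsvendor does not under-order. In their stock-out checkpoint model, she observes only total sales and whether the shelf is empty at each checkpoint. For $M=1$ this is the classical censored model, in which she does not under-order either. That is the only schedule with this property.

**PROPOSITION 5.** *Consider the stock-out checkpoint model with $N=2$, any schedule with $M\ge2$, and any demand process of §2, including Poisson demand. For every $r>c>0$ and $K\ge1$, there is a three-point prior under which every optimal first-period order is less than $y^{\rm M}-K$.*

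A status check distinguishes two rates when the shelf has emptied under one but not under the other. Extra stock can push both stock-out times past the checkpoint.

## 5. Numerical Illustration

We first complete the example of §1. Let $X$ be uniform on $[0.8,1.2]$, let $\lambda$ equal $1.25$ or $2$ with equal probability, and take $r=2$, $c=0.4$, and $N=2$.

At the low rate, $D=1$ and $t^1\in[0.64,0.96]$. At the high rate, $D$ equals 1 or 2 with equal probability and $t^1\in[0.4,0.6]$. If the rate is known, the best single-period profits are $1.6$ and $2.2$, respectively.

Stocking one unit reveals the rate. Stocking two or more reveals it only when $D=2$, which has probability $1/4$. Otherwise the high rate has posterior probability $1/3$, and it is best to order one unit next. Table 1 gives the resulting exact values.

**Table 1.** Expected profits with stock-out timing.

| First order | Period 1 | Period 2 | Total |
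|---|---|---|---|
| 0 | 0 | 1.70 | 1.70 |
| 1 (optimal) | 1.60 | 1.90 | 3.50 |
| 2 (myopic) | 1.70 | 1.75 | 3.45 |
| 3 | 1.30 | 1.75 | 3.05 |

With uncensored totals the optimal profit is $3.45$, which is less than the $3.50$ earned with stock-out timing.

Next consider Fuss–Catalan demand with $\nu=2$. Here $Y_2$ has the Marchenko–Pastur distribution and $\varphi(s)=2/(1+\sqrt{1+4s})$. The first three moments of $S_1$ are $1,4,30$, and those of $S_2$ are $2,10,84$. For $y=1$, the multiplier $R$ equals one with probability $1/4$ and is otherwise the square of a uniform variable. Its first three moments are $1/2$, $2/5$, and $5/14$, in agreement with (3).

## 6. Concluding Remarks and Extensions

When the stock-out time is the only time recorded, the order quantity determines which arrival is timed. In our model, timing the next arrival is uniformly at least as informative exactly when demand is Fuss–Catalan. A retailer who wants the usual guarantee for every arrival pattern can obtain it by keeping all transaction times.

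Propositions 3 and 5 are existence results with constructed priors, and they do not measure typical gains. In particular, the first-period profit in the proof of Proposition 3 is nearly flat, and the gain from under-ordering is small.

Three questions remain open. First, Proposition 4 shows that sufficiency is not necessary to rule out under-ordering in two periods; we do not know whether it is necessary to rule it out at all horizons. Second, for a prescribed gap $y'-y\ge2$, we have a full classification only within the gamma family. Third, recording the time of the last sale in periods without a stock-out gives a different experiment, which we have not classified.

## Appendix

Throughout, $z=\varphi(s)$. As $s$ increases over $(0,\infty)$, $z$ decreases from one to zero. The definition of $b$ gives
$$
-s\frac{d}{ds}\varphi(s)^n=nz^n(1-z)b(s). \tag{5}
$$

### Proof of Proposition 1

**LEMMA 1.** *Suppose $\mathcal E(y')\succeq\mathcal E(y)$ with $1\le y<y'\le\infty$, and let $d=y'-y$. There are constants $\beta_j\ge0$ and $q\in[0,1)$ such that*
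$$
(1-qz^d)\,b(s)=\sum_{0\le j<d}\beta_jz^j\qquad\text{for all }s>0. \tag{6}
$$
*The term $qz^d$ is absent if $d=\infty$.*

PROOF. Fix a kernel that maps $\mathcal E(y')$ to $\mathcal E(y)$, and let $0<t<1$. Consider the probability that it reports a stock-out during $(t,1]$. Call this probability $\kappa_j(t)$ when the input is $D=j<y'$, and $h_t(u)$ when the input is a stock-out at time $u$. For every $\lambda>0$,
$$
\mathbb P(\lambda t<S_y\le\lambda)=\sum_{j<y'}\kappa_j(t)\,\mathbb P_\lambda(D=j)+\mathbb E\big[h_t(S_{y'}/\lambda);\,S_{y'}\le\lambda\big]. \tag{7}
$$
If $y'=\infty$, omit all terms involving $h_t$ here and below.

*Step 1: the kernel cannot delay a stock-out.* Drop the nonnegative sum in (7), multiply by $\lambda^{n-1}$, and integrate over $\lambda>0$. This gives
$$
\mathbb E[S_{y'}^n]\int_0^1h_t(u)u^{-n-1}\,du\le \mathbb E[S_y^n]\,\frac{t^{-n}-1}{n}.
$$
Because $0<\mathbb ES_y^n\le\mathbb ES_{y'}^n<\infty$, we obtain $\int_0^th_t(u)\,du/u\le1/n$ for every $n\ge1$. Hence $h_t=0$ almost everywhere on $(0,t)$.

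*Step 2: the limit at closing time.* Multiply (7) by $se^{-s\lambda}$ and integrate over $\lambda$. Since $\mathbb P_\lambda(D=j)=\mathbb P(S_j\le\lambda<S_{j+1})$, the result is
$$
\varphi(s)^y-\varphi(s/t)^y=(1-z)\sum_{j<y'}\kappa_j(t)z^j+\int_t^1h_t(u)\,\frac{\partial}{\partial u}\varphi(s/u)^{y'}\,du. \tag{8}
$$
Every term on the right is nonnegative. Thus $\kappa_j(t)z^j(1-z)\le z^y$, and letting $z\downarrow0$ shows that $\kappa_j(t)=0$ for $j<y$.

Divide (8) by $1-t$ and let $t\uparrow1$. By (5), the left side tends to $yz^y(1-z)b(s)$. Hence, for each $\zeta\in(0,1)$, there is a constant $C_\zeta$ with $\kappa_j(t)/(1-t)\le C_\zeta\zeta^{-j}$ for all $j$ and all $t$ near one.

Choose a sequence $t\uparrow1$ along which each $\kappa_{y+j}(t)/(1-t)$ converges, with limit $y\beta_j$, and along which $(1-t)^{-1}\int_t^1h_t(u)\,du$ converges, with limit $\theta$. The preceding bound, with $\zeta>z$, justifies passing to the limit in the sum. The integral term tends to $\theta y'z^{y'}(1-z)b(s)$ by continuity. This proves (6) with $q=\theta y'/y\ge0$.

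The left side of (6) is positive for small $z$, so some $\beta_j$ is positive. Letting $z\uparrow1$ and using (4) gives $1-q=\sum_j\beta_j>0$. □

**LEMMA 2.** *Let $1\le y<y'<\infty$, $a>0$, and $0\le\theta<1$. Let $R$ equal one with probability $\theta$ and be ${\rm Beta}(a,1)$ otherwise. If $S_y\overset d=RS_{y'}$ with independent factors, then $\mathcal E(y')\succeq\mathcal E(y)$.*

PROOF. Define a kernel as follows. If $D<y$, report $D$. If $y\le D<y'$, report a stock-out at a ${\rm Beta}(a,1)$ time. If a stock-out occurs at time $u$, report one at time $Ru$.

The outcomes without a stock-out have the correct probabilities. Put $U=S_{y'}/\lambda$. For $0<t\le1$,
$$
\mathbb P_\lambda(t^y\le t)=\mathbb P(RU\le t,\ U\le1)+t^a(1-\theta)\,\mathbb E[U^{-a};\,U>1].
$$
Taking $t=1$ shows that $(1-\theta)\mathbb E[U^{-a};U>1]=\mathbb P_\lambda(y\le D<y')$. The right side of the display is therefore the probability that the kernel reports a stock-out by time $t$. □

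By taking logarithmic derivatives, the ratio $(1-\varphi(s))/(s\varphi(s)^\nu)$ is constant if and only if
$$
b(s)=\frac{1}{\nu-(\nu-1)z}. \tag{9}
$$
The ratio tends to $\mathbb EX=1$ as $s\downarrow0$. So (9) is equivalent to (2).

*(a) implies (c).* Lemma 1 with $d=1$ gives $b(s)=(1-q)/(1-qz)$. This is (9) with $\nu=1/(1-q)\ge1$.

*(c) implies (b).* Let $y\ge1$, $a=y/\nu$, and $\theta=\frac y{y+1}(1-\frac1\nu)$. In terms of Laplace transforms, (3) states that
$$
s^a\varphi(s)^y=\theta s^a\varphi(s)^{y+1}+(1-\theta)a\int_0^sv^{a-1}\varphi(v)^{y+1}\,dv .
$$
Both sides vanish at $s=0$. By (5), their derivatives agree if and only if $a=(y-\theta(y+1)z)\,b(s)$, and this is (9). So (3) holds, and Lemma 2 gives $\mathcal E(y+1)\succeq\mathcal E(y)$. Composing kernels covers all finite $y'$. The case $y=0$ is trivial.

For $y'=\infty$, given $D$, apply the composed kernel from any level $n>\max\{D,y\}$ down to $y$. The result does not depend on $n$, because each kernel leaves unchanged any count below its target level. For fixed $n$, this procedure agrees on $\{D<n\}$ with the kernel from $\mathcal E(n)$ to $\mathcal E(y)$. Its output distribution is thus within $\mathbb P_\lambda(D\ge n)$ of the required one in total variation. Let $n\to\infty$.

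Finally, (b) clearly implies (a). □

### Proof of Proposition 2

(a) By Lemma 1, $b(s)=\sum_{j\ge0}b_jz^j$ with $b_j\ge0$ and $\sum_j b_j=1$. By monotone convergence and (4),
$$
\sum_jjb_j=\lim_{s\downarrow0}\frac{1-b(s)}{1-z}=\frac{\sigma^2-1}{2}.
$$
Hence $\sigma^2\ge1$. Equality forces $b\equiv1$, which is (9) with $\nu=1$.

(b) Let $\alpha=1/\sigma^2$ be the shape parameter. Then $\varphi(s)=(1+s/\alpha)^{-\alpha}$ and $b(s)=\alpha(1-z^{1/\alpha})/(1-z)$.

Suppose $\mathcal E(y')\succeq\mathcal E(y)$. Then $b$ is a power series in $z$, so $k=1/\alpha$ is an integer. Now let $y'$ be finite. Regard a polynomial $\psi$ as a function of the reported stock-out time, equal to zero if no stock-out is reported. Choose $\psi\ne0$ so that its expectation under the kernel vanishes for each input $D=j<y'$. This is possible because there are only finitely many linear conditions.

Let $h(u)$ be the expectation of $\psi$ when the input is a stock-out at time $u$. The function $h$ is bounded. Substituting the gamma densities gives, for a constant $C>0$ and all $\lambda>0$,
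$$
\int_0^1\psi(t)t^{y\alpha-1}e^{-\alpha\lambda t}\,dt=C\lambda^{(y'-y)\alpha}\int_0^1h(u)u^{y'\alpha-1}e^{-\alpha\lambda u}\,du .
$$
Both integrals are entire functions of $\lambda$. The first is not identically zero, by uniqueness of Laplace transforms. Comparing their orders of vanishing at zero shows that $(y'-y)\alpha$ is an integer. So $k$ divides $y'-y$.

Conversely, let $\alpha=1/k$. The ratio $S_y/S_{y+k}$ is ${\rm Beta}(y/k,1)$ and is independent of $S_{y+k}$. Lemma 2 with $\theta=0$ gives $\mathcal E(y+k)\succeq\mathcal E(y)$. Compose these kernels, and treat $y'=\infty$ as in Proposition 1, using the levels $y+nk$. □

### Proof of Corollary 1

(a) We use JRW's argument. If $\mathcal E(y')\succeq\mathcal E(y)$, then a newsvendor who orders $y'$ can simulate $O^{\rm ST}(y)$ and follow any continuation policy based on it. By Proposition 1, the continuation term in (1) is therefore nondecreasing in $y$. Every $y<y^{\rm M}$ is then strictly worse than $y^{\rm M}$.

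(b) Sufficiency under Poisson demand is Proposition 2 of JRW. Conversely, suppose $\mathcal E(y)\succeq\mathcal E^{\rm T}(y)$. Since $O^{\rm ST}(y-1)$ is a function of the sale times, $\mathcal E(y)\succeq\mathcal E(y-1)$. Demand is thus Fuss–Catalan, and in particular $f_y>0$.

In a dominated experiment, a statistic that is Blackwell equivalent to the full observation is a sufficient statistic (Bahadur 1955). Apply this to $O^{\rm ST}(y)$. For a bounded measurable $g$, let $m(v)=\mathbb E[g(S_1/S_y)\mid S_y=v]$. Because $t^1/t^y=S_1/S_y$, the function $t\mapsto m(\lambda t)$ on $(0,1)$ does not depend on $\lambda$, up to null sets. Hence $\lambda^{-1}\int_0^\lambda m(v)\,dv$ is constant, and $m$ is constant almost everywhere.

So $S_1/S_y$ is independent of $S_y$. By Lukacs (1955), two independent, positive, nondegenerate variables whose ratio is independent of their sum are gamma distributed. Applied to $S_1$ and $S_y-S_1$, this shows that $X$ is gamma. Proposition 2(b) then gives $\sigma^2=1$. □

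### Proof of Proposition 3

If $\sigma^2<1$, the hypothesis follows from (4). If the hypothesis fails, then $b\le1$, so $(1-\varphi)/(s\varphi)$ is nonincreasing and $\varphi(s)\ge1/(1+s)$. This is impossible when $\mathbb P(X\le x)=o(x)$, because then $s\varphi(s)\to0$ as $s\to\infty$.

Below, limits are taken as $y\to\infty$, and $C$ denotes positive constants that do not depend on $y$ or $j$.

**LEMMA 3.** *Fix $s>0$, and put $x=-\varphi'(s)/\varphi(s)$, $\omega=sx=(1-z)b(s)$, and $\lambda=xy$. Then:*

(i) *$\mathbb P_\lambda(D\ge y+j\mid D\ge y)\to z^j$ for each $j\ge0$, and for large $y$ this probability is at most $Cz^j$ for all $j$;*

(ii) *for each $j\ge0$, the law of $y(1-t^{y+j})$ given $D\ge y+j$ converges in total variation to the exponential law with rate $\omega$;*

(iii) *for large $y$, $\mathbb P_\lambda(D\ge y)\ge e^{-Cy}$ and $\mathbb P_\lambda(t^y\le\frac12\mid D\ge y)\le C\sqrt y\,e^{-\omega y/2}$.*

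PROOF. Let $\tilde f_n(v)=z^{-n}e^{-sv}f_n(v)$. This is the density of a sum $\tilde S_n$ of $n$ independent, identically distributed variables with mean $x$ and some variance $\tau^2>0$. Write $\mathfrak n$ for the standard normal density. The local limit theorem of Stone (1965) states that, for each $h>0$,
$$
\sup_v\Big|\sqrt n\,\mathbb P(v<\tilde S_n\le v+h)-\frac h\tau\,\mathfrak n\Big(\frac{v-nx}{\tau\sqrt n}\Big)\Big|\to0\qquad\text{as }n\to\infty .
$$
In particular, $\tilde S_n$ gives mass at most $C/\sqrt n$ to any unit interval.

For fixed $j$, we claim that $u\mapsto\sqrt y\,\tilde f_{y+j}(\lambda-u)$ converges to $\gamma=\mathfrak n(0)/\tau$ in $L^1$ on bounded intervals. Write $\tilde f_{y+j}=\tilde f_{y+j-1}*\tilde f_1$. If the last factor is replaced by a step function $g$, Stone's theorem gives locally uniform convergence to $\gamma\int g$. The bound on unit intervals shows that the replacement has $L^1$ error at most $C\|\tilde f_1-g\|_1$ on each unit interval. Step functions are dense in $L^1$, so the claim follows.

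Let $A_y=\gamma z^ye^{s\lambda}/\sqrt y$. The claim and the bound on unit intervals give
$$
\frac{f_{y+j}(\lambda-u)}{A_y}=z^je^{-su}\,\frac{\sqrt y\,\tilde f_{y+j}(\lambda-u)}{\gamma}\longrightarrow z^je^{-su}\quad\text{in }L^1(0,\infty).
$$
The integral of the left side is $\mathbb P_\lambda(D\ge y+j)/A_y$, and it is at most $Cz^j$ for all $j$. Since $y(1-t^{y+j})=(\lambda-S_{y+j})/x$, parts (i) and (ii) follow.

Also $\mathbb P_\lambda(D\ge y)\sim A_y/s$. Together with the Chernoff bound $\mathbb P(S_y\le\lambda/2)\le z^ye^{s\lambda/2}$, this gives (iii). □

*Step 1: a two-point prior under which stock $y$ teaches more than any larger stock.* Let $z_i,x_i,\omega_i$ correspond to $s_i$, and put $\lambda_i=x_iy$. Then $z_0<z_1$ and $x_0<x_1$. The hypothesis gives $\omega_1/\omega_0<(1-z_1)/(1-z_0)<1$. Fix $L$ with
$$
\frac{\omega_1}{\omega_0}<L<\min\Big\{\frac{1-z_1}{1-z_0},\ \frac{z_1\omega_1}{z_0\omega_0}\Big\}. \tag{10}
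$$
Choose a prior $\pi^0$ on $\{\lambda_0,\lambda_1\}$ such that the masses $m_i=\pi^0(\lambda_i)\mathbb P_{\lambda_i}(D\ge y)$ satisfy $cm_0=L(r-c)m_1$. Let $P=m_0+m_1$. Then $m_1/P$ is a positive constant, and $P\ge e^{-Cy}$ by Lemma 3(iii).

Extend $V_2^{\rm ST}$ homogeneously to unnormalized beliefs $\mu=(\mu_0,\mu_1)$. There is a linear function $\ell$ such that, uniformly in $\mu$,
$$
V_2^{\rm ST}(\mu)/y=\ell(\mu)+(x_1-x_0)\big(c\mu_0-(r-c)\mu_1\big)^++o(1)(\mu_0+\mu_1). \tag{11}
$$
To see this, note that $D/y\to x_i$ in $L^1$ under $\lambda_i$, by the strong law and the elementary renewal theorem. So one of the orders $\lceil x_0y\rceil$ and $\lceil x_1y\rceil$ maximizes period-2 profit up to $o(y)$. The positive part in (11) is the gain from being free to choose the smaller one. Under either order, sales divided by time in stock identify the rate with probability tending to one. Any later periods then earn the perfect-information profit up to $o(y)$. That profit is linear in $\mu$ and is also an upper bound, which proves (11).

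For $y\le k\le\infty$, let $J^0(k)$ be the optimal expected profit of periods $2,\dots,N$ under $\pi^0$ after observing $\mathcal E(k)$. Let $Q_i^k$ be the law of that observation given $\lambda_i$ and $D\ge y$. Let $G(k)$ be the total mass of the positive part of $LQ_0^k-Q_1^k$. All these experiments coincide on $\{D<y\}$ and reveal whether that event occurs. Thus (11) gives, uniformly in $k$,
$$
J^0(y)-J^0(k)=y(x_1-x_0)(r-c)m_1\,[G(y)-G(k)]+o(yP).
$$

By Lemma 3 and (10),
$$
G(y)\to\int_0^\infty\big(L\omega_0e^{-\omega_0u}-\omega_1e^{-\omega_1u}\big)^+du>0 .
$$
For fixed $j\ge1$, the laws $Q_i^{y+j}$ converge in total variation once stock-out times are rescaled as in Lemma 3. The limiting likelihood ratios of $\lambda_1$ to $\lambda_0$ are
$$
\Big(\frac{z_1}{z_0}\Big)^n\frac{1-z_1}{1-z_0}\ \text{ at }D=y+n,\ 0\le n<j,\qquad
\Big(\frac{z_1}{z_0}\Big)^j\frac{\omega_1}{\omega_0}e^{(\omega_0-\omega_1)u}\ \text{ at a stock-out}.
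$$
All of them exceed $L$, so $G(y+j)\to0$.

For $k>y+j$, the outcomes with $D<y+j$ contribute $o(1)$ to $G(k)$, and the others contribute at most $LCz_0^j$. As $j$ is arbitrary, $\sup_{k>y}G(k)\to0$. Hence there is an $\varepsilon>0$ such that, for large $y$,
$$
J^0(y)-J^0(k)\ge\varepsilon yP\qquad\text{for all }y<k\le\infty. \tag{12}
$$

*Step 2: a third point that raises the myopic order.* Put
$$
\Lambda=e^{\omega_1y/4},\qquad w=\frac cr+\frac P\Lambda,\qquad \pi=(1-w)\pi^0+w\delta_\Lambda .
$$
For large $y$ this is a three-point prior. Define $J(k)$ under $\pi$ as $J^0(k)$ was defined under $\pi^0$. Let $J^\Lambda$ be the optimal profit of periods $2,\dots,N$ when the rate is known to be $\Lambda$. Revealing whether $\lambda=\Lambda$ can only help, so
$$
J(k)\le(1-w)J^0(k)+wJ^\Lambda .
$$

For $k=y$, this bound is attained up to $o(P)$. Use the optimal orders for $\Lambda$ if a stock-out occurs by time $1/2$. Otherwise follow an optimal policy for $\pi^0$, ordering zero on histories that $\pi^0$ rules out. Both policies can be taken to order at most $C\Lambda$ per period, since $\mathbb E_\lambda D\le C(1+\lambda)$ and an order that costs more than all remaining expected revenue is never optimal. The shortfall from the bound is thus at most
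$$
C\Lambda\big[\mathbb P_{\pi^0}(t^y\le\tfrac12)+\mathbb P(S_y>\Lambda/2)\big].
$$
The first term is $o(P)$ by Lemma 3(iii). For the second, Markov's and Minkowski's inequalities give $\mathbb P(S_{Ky+1}>\Lambda/2)\le(2(Ky+1)/\Lambda)^n\,\mathbb EX^n$. Taking $n$ large and using $P\ge e^{-Cy}$, we obtain
$$
\Lambda\,\mathbb P(S_{Ky+1}>\Lambda/2)=o(P). \tag{13}
$$
Since $1-w\to1-c/r>0$, inequality (12) also holds for $J$, with a smaller $\varepsilon$.

The first-period marginal profit of unit $k$ is $r\mathbb P_\pi(D\ge k)-c$. It satisfies
$$
\frac{rP}{\Lambda}-r\,\mathbb P(S_k>\Lambda)\ \le\ r\mathbb P_\pi(D\ge k)-c\ \le\ r\,\mathbb P_{\pi^0}(D\ge k)+\frac{rP}{\Lambda}\mathbb P_\Lambda(D\ge k).
$$
By (13), the lower bound is positive for all $k\le Ky+1$ when $y$ is large. Hence $y^{\rm M}>Ky$. Summing the upper bound over $k>y$ and using Lemma 3(i) gives $\max_kW(k\mid\pi)-W(y\mid\pi)\le CP$.

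For large $y$ we have $\varepsilon yP>CP$, so ordering $y$ is strictly better than ordering more. This proves (a). If $N=2$, then
$$
V_1^{\rm U}=\max_kW(k\mid\pi)+J(\infty)<W(y\mid\pi)+J(y)\le V_1^{\rm ST},
$$
which proves (b). □

### Proof of Proposition 4

Proposition 3 covers $\sigma^2<1$. Suppose that the shape $\alpha=1/\sigma^2$ is at most one. It suffices to show that optimal second-period profit does not fall when the first order rises from $y\ge1$ to $y+1$. We use a single-crossing comparison of tests, in the spirit of Lehmann (1988).

Posterior marginal profits are nonincreasing in the unit index $j$. Optimal second-period profit therefore equals
$$
\sum_{j\ge1}\max_\delta\int(rF_j(\lambda)-c)\,\mathbb E_\lambda\delta\;\pi(d\lambda),
$$
where $\delta$ ranges over $[0,1]$-valued functions of the observation.

Fix $j$. The function $rF_j-c$ is increasing and has a single zero $\lambda^*$. The posterior after a stock-out at time $t$ is proportional to $\lambda^{y\alpha}e^{-\alpha\lambda t}\pi(d\lambda)$, which is stochastically decreasing in $t$. So an optimal $\delta$ for $\mathcal E(y)$ equals $\mathbf 1\{t^y\le t_0\}$ on stock-outs, for some $t_0\in[0,1]$. These outcomes contribute $F_y(\lambda t_0)$ to $\mathbb E_\lambda\delta$.

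If $t_0\in\{0,1\}$, the same rule is available under $\mathcal E(y+1)$. Otherwise, keep the rule on $\{D<y\}$, and on $\{D\ge y\}$ use one of the following:

- Accept if $t^{y+1}\le u$, where $0<u\le1$. This contributes $A(\lambda)=F_{y+1}(\lambda u)$.
- Accept after a stock-out, and with probability $\theta\in(0,1)$ if $D=y$. This contributes $A(\lambda)=\theta F_y(\lambda)+(1-\theta)F_{y+1}(\lambda)$.

The values $A(\lambda^*)$ cover $(0,F_y(\lambda^*))$. We can thus choose the rule so that $H(\lambda)=A(\lambda)-F_y(\lambda t_0)$ vanishes at $\lambda^*$. Also $H(0)=H(\infty)=0$.

The sign of $H'$ is that of $\log[A'(\lambda)/(t_0f_y(\lambda t_0))]$. Up to an additive constant, this logarithm is
$$
\alpha\log\lambda-\alpha(u-t_0)\lambda\qquad\text{or}\qquad\log(\theta+C\lambda^\alpha)-\alpha(1-t_0)\lambda ,
$$
with $C>0$. Both functions are strictly concave because $\alpha\le1$. By Rolle's theorem, $H'$ has a zero on each side of $\lambda^*$, so its sign pattern is $-,+,-$. Hence $H<0$ below $\lambda^*$ and $H>0$ above it. Therefore $(rF_j-c)H\ge0$, and the new rule does at least as well. Summing over $j$ completes the proof. □

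### Proof of Proposition 5

Let $p=p^{M-1}\in(0,1)$. Choose $\Delta\in(0,1)$ so small that $\Gamma=1/p-1-\Delta$ satisfies $c\Gamma>(r-c)\Delta$. Put $w_2=c/(4r)$. Choose $w_1\in(0,w_2]$ with $cw_1\le(r-c)w_2$ and $(r-c)w_1<c/8$. Finally, choose $\delta\in(0,\Delta/4)$ so small that $1-\delta>p(1+\Delta)$ and
$$
(r-c)(2\delta+w_1\Delta)<\min\{cw_1\Gamma,\ c\Delta/8\}. \tag{14}
$$
Let $(x_0,x_1,x_2)=(1+\delta,\,1+\Delta,\,1/p)$. Give the rates $mx_0,mx_1,mx_2$ prior probabilities $1-w_1-w_2,\,w_1,\,w_2$, and let $m\to\infty$.

Under rate $mx_i$, we have $D/m\to x_i$ in $L^1$. The expected profit from ordering $m\xi$, divided by $m$, therefore converges to $r\min\{\xi,x_i\}-c\xi$ uniformly in $\xi$. The limiting first-period profit has slope $r-c$ below $x_0$ and slope at most $-c/2$ above it. So $y^{\rm M}/m\to1+\delta$.

Measure losses, divided by $m$, against the best first-period profit plus the perfect-information second-period profit. The loss in each period is nonnegative. All estimates below hold up to $o(1)$.

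*The order $\lfloor(1-\delta)m\rfloor$.* The first-period loss is $2\delta(r-c)$. With probability tending to one, the shelf empties before $p$ under rate $mx_2$, and after $p$ under the other two rates. Order $\lfloor mx_2\rfloor$ next in the first case and $\lfloor mx_0\rfloor$ in the second. This loses at most $(r-c)w_1\Delta$. The total loss is at most the left side of (14).

*Orders $m\xi$ with $1+\delta/2\le\xi\le1+\Delta/2$.* Both $\xi/x_1$ and $\xi/x_2$ lie in a fixed compact subset of $(p,1)$. The rates $mx_1$ and $mx_2$ thus give the same observation with probability tending to one, uniformly in $\xi$. Any order placed after that observation loses at least $\Gamma\min\{cw_1,(r-c)w_2\}=cw_1\Gamma$.

*Orders $m\xi$ with $\xi>1+\Delta/2$.* The first-period loss is at least $(c/2)(\Delta/2-\delta)\ge c\Delta/8$.

By (14), every optimal first order is below $(1+\delta/2)m$ for large $m$. Its distance from $y^{\rm M}$ therefore tends to infinity. □
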